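# The Price of a Latent State in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose mean rewards are drawn from one of $L$ known Gaussian priors, and ask how much reward is lost by not knowing which one. The benchmark is the Bayes-optimal policy of an oracle that is told the latent state. We prove that a single policy comes within $\tilde O(Ln^{4/5})$ of this oracle over $n$ rounds, under every component at once. The bound is polylogarithmic in the number of actions and does not involve the dimension, smoothness, or information gain of any component. We also prove that the exponent $4/5$ is optimal, already for two components. The upper bound comes from simulating the oracle with innovations computed under a Thompson sample of the latent state.

## 1 INTRODUCTION

A *mixture prior* describes an agent that faces one of $L$ classes of tasks and is not told the class. Hong et al. (2022) study Thompson sampling with a Gaussian mixture prior. They interpret their regret bound as the cost of learning when the latent state is known, plus $\tilde O(\sqrt{Ln})$ for identifying it. However, their first term is a worst-case bound that depends on the ambient dimension and the widest component. Later bounds for unknown Gaussian process priors also depend on the complexity of all candidates (Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025). One complex component can make these bounds linear in $n$.

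In this work, we measure the cost of the latent state directly, by comparing with the optimal policy of an agent that knows it. It is not obvious that this cost is sublinear. Different components may call for different long-term exploration plans, and the data may show that a plan was wrong only after much of the horizon has passed. For non-Gaussian components, the cost can be nearly linear when $L=2$.

Our contributions are as follows. First, we design an algorithm, *mixture simulation* (MixSim), that runs the oracle in a simulated bandit coupled to the real one. Second, we prove that it loses $\tilde O(Ln^{4/5})$ to the oracle for arbitrary Gaussian components with bounded means and variances. Third, we construct two Gaussian components on which every policy loses $\tilde\Omega(n^{4/5})$.

To our knowledge, this is the first oracle inequality for arbitrary Gaussian components with leading constant one and no complexity term. Together, the two bounds determine how the price of a latent state grows with the horizon. Our results are statistical, and we do not claim that MixSim is computationally efficient.

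## 2 SETTING

There are $K$ actions with mean rewards $f\in\mathbb R^K$. In round $t\in[n]$, the agent takes action $A_t$ and observes $f(A_t)$ plus independent $\mathcal N(0,1)$ noise. The *latent state* $S_*\in[L]$ has prior $P_0$, and
$$f\mid S_*=s\;\sim\;\mathcal N(\mu_{0,s},\Sigma_{0,s}).$$
The components and the horizon are known. Our only assumption is that $|\mu_{0,s}(a)|\le\kappa$ and $\Sigma_{0,s}(a,a)\le\kappa^2$ for all $a$ and $s$, where $\kappa\ge1$. This covers linear bandits of any dimension and Gaussian processes with any bounded kernel on a finite action set.

Let $V_s(\pi)=\mathbb E[\sum_{t}f(A_t)\mid S_*=s]$ be the value of policy $\pi$. Backward induction gives a policy $\pi_s$ that attains $V_s^*=\sup_\pi V_s(\pi)$. The *excess regret* is
$$\Delta_s(\pi)=V_s^*-V_s(\pi)=\mathcal{BR}_s(n;\pi)-\min_{\pi'}\mathcal{BR}_s(n;\pi'),$$
where $\mathcal{BR}_s$ is the Bayes regret under component $s$.

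We use $C$ for absolute constants. The notation $\tilde O$ and $\lesssim$ hides factors $C(\kappa\log(2nK))^C$. For a nonnegative vector $w$, we write $|w|=\sum_aw(a)$.

## 3 ALGORITHM

A *batch* $X$ is a sequence of $|X|$ actions that is fixed before any of its rewards are seen. If $f\sim\mathcal N(\mu,\Sigma)$, its rewards are $\mu(X)+Q\xi$, where $Q$ is the lower Cholesky factor of $I+\Sigma(X,X)$ and the *innovations* $\xi$ are standard normal. The posterior mean is $\mu+\Gamma\xi$, where $\Gamma=\Sigma(\cdot,X)Q^{-\top}$.

MixSim plays one batch $X_t$ in each stage $t=0,\dots,n$. At the start of stage $t$, the latent state posterior is $P_t$, the posterior of component $s$ is $\mathcal N(\mu_{t,s},\Sigma_{t,s})$, and $\bar\mu_t=\sum_sP_t(s)\mu_{t,s}$. We write $Q_{t,s}$ and $\Gamma_{t,s}$ for the matrices of batch $X_t$ under component $s$.

After stage $0$, the algorithm samples a reference state $R$ and runs $\pi_R$ on simulated rewards, one action $\tilde A_t$ per stage. The simulated posterior is $\mathcal N(\tilde\mu_t,\Sigma_{t,R})$. Let $w_t$ be the expected empirical distribution of $\tilde A_1,\dots,\tilde A_n$ when $\pi_R$ continues from its current history in a bandit drawn from this posterior. Let $\bar w_t=\max_{1\le i\le t}w_i$ entrywise, $\bar w_0=0$, and $\nu_t=\bar w_t-\bar w_{t-1}$. Set
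$$M=\lceil n^{4/5}\rceil,\qquad m=\lceil n^{4/5}/L\rceil,\qquad\varepsilon=Ln^{-1/5},\qquad\Lambda=10\log n.$$

Two rules extend a batch before it is played.

**Testing rule.** Let $B_t(s,s')=-\log\int\sqrt{pp'}$ be the Bhattacharyya distance between the predictive densities of the rewards of $X_t$ under $s$ and $s'$. The *score* of a pair $s\ne s'$ is $\sum_{i\le t}B_i(s,s')$, including the batch under construction. The pair is *open* if its score is below $\Lambda$, and *closed* otherwise. If appending a sequence $Z$ with $1\le|Z|\le m$ raises the score of an open pair by at least $|Z|/m$, append it.

**Cleaning rule** (for $t\ge1$). For two covariances, let $J(Z)=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$, where $P,P'$ are the laws of the rewards of $Z$ under the corresponding centered priors. Let $\mathcal S_R$ contain $R$ and every $s$ such that $\{s,R\}$ is open after stage $0$. Take $s\in\mathcal S_R$ and the posterior covariances of $s$ and $R$ after the batch under construction, which do not depend on its rewards. If $1\le|Z|\le n$ and $J(Z)\ge\varepsilon^2|Z|$ for these covariances, append $Z$. This rule is switched off once it has added at least $n$ actions in total.

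**Algorithm 1 (MixSim).** For $t=0,\dots,n$:

1. Start with an empty batch. If $t\ge1$, create $\ell_t=\lceil M|\nu_t|\rceil$ slots. Each independently holds a *probe* of action $a$ with probability $M\nu_t(a)/\ell_t$, and is otherwise empty. Append the probes and then $\tilde A_t$.
2. Apply the two rules until neither applies. The result is $X_t$.
3. Play $X_t$, observe its rewards $Y_t$, update the posterior, and sample $S_t\sim P_{t+1}$.
4. If $t=0$, set $R=S_0$ and $\tilde\mu_1=\mu_{1,R}$. Otherwise set
$$\xi_t=Q_{t,S_t}^{-1}\big(Y_t-\mu_{t,S_t}(X_t)\big),\qquad\tilde\mu_{t+1}=\tilde\mu_t+\Gamma_{t,R}\xi_t.$$
The simulated rewards are $\tilde\mu_t(X_t)+Q_{t,R}\xi_t$. Give $\pi_R$ the entry that belongs to $\tilde A_t$.

The agent executes the first $n$ actions of this process. In the analysis, we let the process run to its end.

## 4 BAYES REGRET ANALYSIS

### 4.1 General Analysis Outline

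**Step 1.** Since $S_t$ is a posterior sample, $\xi_t$ is exactly standard normal. The simulated oracle therefore earns exactly the oracle's value. Its adaptivity costs only a factor $\sqrt{\log K}$ when we compare simulated and real rewards.

**Step 2.** One source of error is that $S_t$ changes between stages. The testing rule keeps the posterior means of open pairs close on every action, and this makes the error small.

**Step 3.** The other source is that $R$ and $S_*$ have different covariances. The probes shrink the posterior covariance on actions that the oracle may take, so that later disagreements barely move their means. The cleaning rule limits the disagreement caused by the probes themselves.

**Step 4.** We count the extra actions and remove the dependence on $P_0$ by duality.

### 4.2 Upper Bound

We carry out these steps in Appendix A and obtain the following bound.

**Theorem 1.** *For any $L$ Gaussian components and any $P_0$, MixSim satisfies $\sum_sP_0(s)\Delta_s=\tilde O(Ln^{4/5})$. Moreover, there is a single policy $\pi$ such that, for every $s\in[L]$,*
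$$\mathcal{BR}_s(n;\pi)\le\min_{\pi'}\mathcal{BR}_s(n;\pi')+C\,(\kappa\log(2nK))^{C}\,Ln^{4/5}.$$

### 4.3 Discussion

Every Bayes regret bound for a known Gaussian prior transfers to an unknown one, with its constant unchanged and the additive term above. Adding a component only increases $L$, however complex it is. When all components have small information gain, the bounds in Section 6 can be smaller than ours.

The exponent arises because information about a covariance is carried by pairs of observations. If no test of length $m$ separates two components, $n$ actions can still reveal about $(n/m)^2$ nats. With $m$ probes, this disagreement costs about $n\sqrt{(n/m)^2/m}$ in reward. The two costs balance at $m=n^{4/5}$.

The theorem fails without the Gaussian assumption. Let one action have mean $1/2$, and add $k=\lceil n/\log^2n\rceil$ actions with mean $0$. In component 2, one of these, chosen uniformly, has mean $1$ instead. Then $V_2^*=n-o(n)$. A policy with $\Delta_1\le k/8$ takes the added actions at most $k/4$ times in expectation under component 1. By Pinsker's inequality, it takes the best action at most $(n+1)/4$ times in expectation under component 2. Hence $\max_s\Delta_s=\Omega(n/\log^2n)$.

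## 5 LOWER BOUND

### 5.1 Construction Outline

The hard instance is a search for rare good projects. It has three parts.

- A hidden vector $z$ of dimension about $n^{2/5}$ determines which projects are slightly more promising. Knowing $z$ is worth about $n^{4/5}$, and learning it directly costs more.
- A block of $\Theta(n)$ inspections almost breaks even if it is completed. Abandoning it early wastes the inspections already made.
- The full block reveals $z$ in component 2 but not in component 1. Telling the components apart takes about $n^{4/5}$ inspections from the block.

The agent must therefore either pay for the test or give up $z$.

### 5.2 Two Components

Appendix B gives the construction and proves the following.

**Theorem 2.** *For all sufficiently large $n$, there is an instance with $L=2$, $\kappa\le\log^7n$, and $\log K\le\log^{16}n$ in which every policy satisfies*
$$\max_s\Delta_s(\pi)\ge n^{4/5}/\log^Cn.$$

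Thus no bound $n^\beta\,\mathrm{poly}(L,\kappa,\log K)$ with $\beta<4/5$ is possible. The same holds for the average excess regret under a uniform $P_0$, because $\Delta_s\ge0$. In particular, the additive term $\tilde O(\sqrt{Ln})$ is unattainable against the optimal oracle.

## 6 RELATED WORK

**Mixture priors.** Hong et al. (2020, 2022) analyze Thompson sampling with a latent state. Ziomek et al. (2025) prove regret $\tilde O(\sqrt{Ln\max_s\gamma_s(n)})$, where $\gamma_s$ is the maximum information gain of component $s$. Sandberg and Haghir Chehreghani (2025) identify gaps in the linear bandit proof of Hong et al. (2022). They prove $\tilde O(\sqrt{n\sum_s\bar\gamma_s(nP_0(s))}+L\sqrt n)$, where $\bar\gamma_s$ is a concave upper bound on $\gamma_s$. None of these results compares with the optimal policy of the true component, and our proofs do not use them.

**Online model selection.** Corralling (Agarwal et al., 2017) competes with arbitrary base algorithms but inflates their regret, which is unavoidable in general (Lattimore, 2015; Marinov and Zimmert, 2021). The Bayesian bound of Afshar et al. (2026) multiplies the regret coefficient of the best base learner by the number of learners. Simchowitz et al. (2021) bound the effect of a wrong prior through total variation distance. Our components may be mutually singular.

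**Proof techniques.** Sharing Cholesky innovations is the Knothe–Rosenblatt coupling of Gaussian processes (Gunasingam and Wong, 2024). Paying for adaptivity with the entropy of an action follows Russo and Van Roy (2016) and Russo and Zou (2016). Lemma 2 uses a sampling argument in the style of Maurey's empirical method. The testing problem in our lower bound is a noisy form of Forrelation (Aaronson and Ambainis, 2015).

## 7 CONCLUSIONS

Not knowing the latent state of a Gaussian mixture costs at most $\tilde O(Ln^{4/5})$, whatever the components are, and the exponent of $n$ cannot be improved.

Several questions remain. We do not determine the optimal dependence on $L$. Our lower bound uses polylogarithmic $\kappa$ and quasi-polynomial $K$, so constant $\kappa$ or polynomial $K$ might allow a better rate. An efficient algorithm with the guarantee of Theorem 1 is also open.

## A Upper Bound Proofs

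### A.1 Useful Lemmas

A *design* is a vector $D\in[0,\infty)^K$, also viewed as a diagonal matrix. It observes each $f(a)$ with $D(a)>0$ in Gaussian noise of variance $1/D(a)$. By sufficiency, a sequence of actions is equivalent to its count vector, and the definition of $J$ extends to designs.

Let $J^X$ denote $J$ for the posterior covariances after $X$. The chain rule for KL divergence, with the nonnegative terms for the conditional means dropped, gives
$$J(X+D)\ge J(X)+J^X(D).\tag{1}$$

**Lemma 1.** *Let $P=\mathcal N(b,QQ^\top)$ and $P'=\mathcal N(b',Q'Q'^\top)$, where $Q,Q'$ are invertible lower Cholesky factors. Let $B$ be their Bhattacharyya distance, and let $\tilde P$ be the Gaussian law with density $e^B\sqrt{pp'}$.*

*(i) $\|Q'^{-1}(b-b')\|^2+\|Q'^{-1}Q-I\|_F^2\le2\,\mathrm{KL}(P\|P')$.*

*(ii) If $B\le1$, then $\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\le CB$, and $\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2\le C\,\mathbb E_{\tilde P}\phi^2$ for every affine function $\phi$.*

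*Proof.* For (i), the matrix $Q'^{-1}Q$ is triangular. Apply $x^2-1-2\log x\ge(x-1)^2$ to its diagonal entries in the Gaussian KL formula.

For (ii), let $\lambda_i$ be the generalized eigenvalues of the two covariances. Then
$$B=\tfrac14(b-b')^\top(QQ^\top+Q'Q'^\top)^{-1}(b-b')+\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.\tag{2}$$
So $B\le1$ forces $\lambda_i\in[1/C,C]$. In this range, $B$ and the symmetrized divergence are both comparable to $\|Q^{-1}(b-b')\|^2+\sum_i(\lambda_i-1)^2$. In coordinates that diagonalize both covariances, each mean and variance of $\tilde P$ lies between those of $P$ and $P'$. The three laws thus have comparable covariances and means at bounded Mahalanobis distance, which gives the last claim. ∎

In the next two lemmas, $J$ refers to covariances $\Sigma,\Sigma'$ with diagonal entries at most $\kappa^2$. Define $\Omega_\Sigma(D)=D^{1/2}(I+D^{1/2}\Sigma D^{1/2})^{-1}D^{1/2}$. Then
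$$v^\top\Omega_\Sigma(D)v=\max_u\Big\{2u^\top v-u^\top\Sigma u-\sum_a\frac{u(a)^2}{D(a)}\Big\},\tag{3}$$
where $u$ vanishes outside the support of $D$. Thus $\Omega_\Sigma$ is monotone in $D$. Its definition also gives $\Omega_\Sigma(\eta D)\succeq\eta\,\Omega_\Sigma(D)$ for $\eta\le1$.

**Lemma 2.** *For an integer $\ell\ge1$ and $N\ge\max\{\ell,|D|\}$,*
$$J(D)\le(2\kappa^2N/\ell)^2\max_{|Z|\le2\ell}J(Z),$$
*where $Z$ ranges over sequences of actions.*

*Proof.* With $E=\Sigma-\Sigma'$, we have $2J(D)=\operatorname{tr}(\Omega_\Sigma(D)E\,\Omega_{\Sigma'}(D)E)$. Let $Z$ count $\ell$ independent draws from the sub-probability vector $D/N$. Given $u$, put $\hat u(a)=u(a)Z(a)/\mathbb EZ(a)$. Then $\mathbb E\hat u=u$ and
$$\mathbb E\Big[\hat u^\top\Sigma\hat u+\sum_a\frac{\hat u(a)^2}{Z(a)}\Big]\le u^\top\Sigma u+(1+\kappa^2)\sum_a\frac{u(a)^2}{\mathbb EZ(a)}.$$
By (3), $\mathbb E\,\Omega_\Sigma(Z)\succeq\eta\,\Omega_\Sigma(D)$ for $\eta=\ell/(2\kappa^2N)$, and likewise for $\Sigma'$. For an independent copy $Z'$, monotonicity gives
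$$2\,\mathbb EJ(Z+Z')\ge\mathbb E\operatorname{tr}(\Omega_\Sigma(Z)E\,\Omega_{\Sigma'}(Z')E)\ge2\eta^2J(D).\qquad∎$$

**Lemma 3.** *Fix a sequence $X$. Let $\delta_j$ be column $j$ of the difference between its matrices $\Gamma$ under $\Sigma$ and $\Sigma'$. Let $\Sigma'_j$ be the posterior covariance under $\Sigma'$ just before action $j$. If designs $G_j\le G$ satisfy $\|G_j^{1/2}\Sigma'_jG_j^{1/2}\|\le\beta$, then*
$$\sum_j\delta_j^\top G_j\delta_j\le2(1+\beta)J(X+G).$$

*Proof.* List the observations of $X$ and then those of $G$. Let $Q,Q'$ be the Cholesky factors of their two covariances. Column $j$ of $Q-Q'$, call it $v_j$, vanishes in the first $j-1$ coordinates and equals $\delta_j$ in the coordinates of $G$. By Lemma 1(i), $\sum_jv_j^\top(Q'Q'^\top)^{-1}v_j\le2J(X+G)$.

A form $v^\top A^{-1}v$ can only decrease when $v$ and $A$ are restricted to a subset of coordinates. Keep the first $j-1$ coordinates and those of $G$. By the Schur complement formula, term $j$ is at least
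$$\delta_j^\top\Omega_{\Sigma'_j}(G)\delta_j\ge\delta_j^\top\Omega_{\Sigma'_j}(G_j)\delta_j\ge\frac{\delta_j^\top G_j\delta_j}{1+\beta}.\qquad∎$$

### A.2 Proof of Theorem 1

Every policy has $\Delta_s\lesssim n$. We may therefore assume that $\varepsilon\le1/(C(\kappa\log(2nK))^C)$ for a large $C$. In particular, $L\le n^{1/5}$ and $4M\le n$. We write $\mathbb E_t$ for expectation given the earlier stages and the batch $X_t$.

**Step 1.** Given the earlier stages and $X_t$, the pair $(S_t,Y_t)$ has the law of $(S_*,Y_t)$. Hence $S_t\sim P_t$ and $\xi_t\sim\mathcal N(0,I)$ are independent.

We can therefore generate the variables of the algorithm in a second way, with the same joint law. After stage $0$, draw $\tilde f\sim\mathcal N(\tilde\mu_1,\Sigma_{1,R})$. In each later stage, draw the simulated rewards as $\tilde f(X_t)$ plus noise, compute $\xi_t$ from them, draw $S_t\sim P_t$ independently, and recover $Y_t$.

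In this construction, $(R,\tilde f)$ has the law of $(S_*,f)$, the policy $\pi_R$ faces the bandit $\tilde f$, and the posterior of $\tilde f$ is $\mathcal N(\tilde\mu_t,\Sigma_{t,R})$. It follows that
$$n\,\mathbb E\langle w_{n+1},\tilde\mu_{n+1}\rangle=\sum_sP_0(s)V_s^*.$$
It also follows that $w_t$ is the conditional law of an action $A$ drawn uniformly from $\tilde A_1,\dots,\tilde A_n$. So $w_t$ is a martingale, and $w_{t+1}$ depends on the outcome of stage $t$ only through $\xi_t$. The quantities $I_t=\mathbb E\,\mathrm{KL}(w_{t+1}\|w_t)$ sum to at most $\log K$.

The real value of the actions $\tilde A_t$ is $n\,\mathbb E\langle w_{n+1},\bar\mu_{n+1}\rangle$. Let $g_t=\mu_{t+1,S_t}-\bar\mu_{t+1}$. Then $\tilde\mu_1-\bar\mu_1=g_0$, and the increment of the martingale $\tilde\mu-\bar\mu$ in stage $t\ge1$ is
$$(\Gamma_{t,R}-\Gamma_{t,S_t})\xi_t+g_t-(\mu_{t,S_t}-\bar\mu_t).$$
The last term is conditionally centered and independent of $\xi_t$. With $\bar g_t=\mathbb E_t[g_t\mid\xi_t]$, orthogonality of martingale increments gives
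$$\mathbb E\langle w_{n+1},\tilde\mu_{n+1}-\bar\mu_{n+1}\rangle=\mathbb E\langle w_1,g_0\rangle+\sum_{t=1}^n\mathbb E\big\langle w_{t+1}-w_t,\,(\Gamma_{t,R}-\Gamma_{t,S_t})\xi_t+\bar g_t\big\rangle.$$

Given $A=a$, the vector $\xi_t$ has density $w_{t+1}(a)/w_t(a)$ with respect to $\mathcal N(0,I)$. The squared norm of the mean of any law is at most twice its KL divergence from $\mathcal N(0,I)$. Also, $\mathbb E\|w_{t+1}-w_t\|_1^2\le2I_t$ by Pinsker's inequality. By Cauchy–Schwarz,
$$\sum_sP_0(s)V_s^*-\mathbb E\sum_tf(\tilde A_t)\le n\,\mathbb E\|g_0\|_\infty+n\sqrt{2\log K}\,\big(\sqrt{\mathcal E_{\rm lat}}+\sqrt{\mathcal E_{\rm cov}}\big),\tag{4}$$
where
$$\mathcal E_{\rm lat}=\sum_{t=1}^n\mathbb E\|\bar g_t\|_\infty^2,\qquad\mathcal E_{\rm cov}=\mathbb E\sum_{t=1}^n\sum_aw_t(a)\,\|(\Gamma_{t,R}-\Gamma_{t,S_*})(a,\cdot)\|^2.$$
In $\mathcal E_{\rm cov}$, we replaced $S_t$ by $S_*$, which has the same conditional law.

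**Step 2.** Fix $s\ne s'$ and let $\rho_t=\sqrt{P_t(s)P_t(s')}$. By Bayes' rule, for any function $\phi\ge0$,
$$\mathbb E_t[\rho_{t+1}\phi(Y_t)]=\rho_te^{-B_t(s,s')}\,\tilde{\mathbb E}\phi,\tag{5}$$
where $\tilde{\mathbb E}$ refers to the law $\tilde P$ of Lemma 1 for the two predictive laws. So $\rho_{t+1}$ times the exponential of the score is a martingale, and
$$\mathbb E[\rho_{t+1}\mathbb 1\{\text{the pair is closed after stage }t\}]\le n^{-10}.\tag{6}$$
In particular, $\mathbb P(S_*\notin\mathcal S_R)\le L^2n^{-10}$.

Suppose that the pair is open after stage $t$. Appending $Z$ would raise its score by $-\log\tilde{\mathbb E}e^{-B(Z\mid Y_t)}$, where $B(Z\mid Y_t)$ is the distance between the posterior predictive laws. Since the testing rule no longer applies, this is at most $|Z|/m$ when $|Z|\le m$. Dropping the mean term in (2) and using Lemma 1(ii), the posterior covariances satisfy
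$$J(Z)\le C|Z|/m\qquad\text{for all }|Z|\le m.\tag{7}$$

Let $d_{ss'}=\mu_{t+1,s}-\mu_{t+1,s'}$, which is affine in $Y_t$. Taking $Z$ to be one action $a$ and keeping only the mean term in (2) gives
$$\tilde{\mathbb E}\exp\big(-d_{ss'}(a)^2/(16\kappa^2)\big)\ge e^{-1/m}.$$
For $x\sim\mathcal N(b,v)$, we have $\mathbb Ee^{-\eta x^2}=(1+2\eta v)^{-1/2}e^{-\eta b^2/(1+2\eta v)}$. Therefore
$$\tilde{\mathbb E}\,d_{ss'}(a)^2\le C\kappa^2/m\qquad\text{for all }a.\tag{8}$$

Let $\Psi_{t,ss'}=P_{t+1}(s)P_{t+1}(s')\|d_{ss'}\|_\infty^2$. For an open pair, (5), (8), and the Gaussian maximal inequality give $\mathbb E_t\Psi_{t,ss'}\lesssim1/m$. For closed pairs, use (6), Cauchy–Schwarz, and $\mathbb E[P_{t+1}(s)\|\mu_{t+1,s}\|_\infty^4]\le\mathbb E\|f\|_\infty^4$. This gives $\mathbb E[\Psi_{t,ss'}\mathbb 1\{\text{closed}\}]\lesssim n^{-5}$. By Jensen's inequality, $\mathbb E\|g_0\|_\infty^2\lesssim L^2/m$.

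For $t\ge1$, let $Y^s=\mu_{t,s}(X_t)+Q_{t,s}\xi_t$. Then
$$\bar g_t=\sum_{s\ne s'}P_t(s)\,P_{t+1}(s'\mid Y^s)\,d_{ss'}(Y^s).$$
Call a pair *near* if it is open after stage $t$ and $B_t(s,s')\le1$. Write $\bar g_t=T_1+T_2+T_3$, where $T_1$ collects the pairs that are not near and
$$T_2=\sum_{\rm near}P_t(s)\big(P_{t+1}(s'\mid Y^s)-P_t(s')\big)d_{ss'}(Y^s),$$
$$T_3=\tfrac12\sum_{\rm near}P_t(s)P_t(s')\big(d_{ss'}(Y^s)-d_{ss'}(Y^{s'})\big).$$
The sums are over ordered pairs, and we used $d_{s's}=-d_{ss'}$. We bound the three terms separately.

- By Jensen's inequality, $\mathbb E_t\|T_1\|_\infty^2\le\sum_{\text{not near}}\mathbb E_t\Psi_{t,ss'}$. A pair is open but not near in at most $\Lambda$ stages. The total over stages is $\lesssim L^2/m$.
- For near pairs, (8) and Lemma 1(ii) show that the entries of $d_{ss'}(Y^s)$ are Gaussian with second moments $\lesssim1/m$. Truncating their maximum gives $\mathbb E_t\|T_2\|_\infty^2\lesssim(\mathbb E_t\|P_{t+1}-P_t\|_1^2+1/n)/m$. By Pinsker's inequality, $\sum_t\mathbb E\|P_{t+1}-P_t\|_1^2\le2\log L$.
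- Entry $a$ of $d_{ss'}(Y^s)-d_{ss'}(Y^{s'})$ has square at most $\operatorname{Var}_{s'}(d_{ss'}(a))\,\|Q_{t,s'}^{-1}(Y^s-Y^{s'})\|^2$. By (8) and Lemma 1, $\mathbb E_t\|T_3\|_\infty^2\lesssim\sum_{\rm near}B_t(s,s')/m$. These distances sum to at most $\Lambda$ for each pair.

Altogether, $\mathcal E_{\rm lat}\lesssim L^2/m\le\varepsilon^2$.

**Step 3.** We first define two events of probability $1-O(n^{-3})$.

The first event is $|\bar w_n|\le C\log(n)\log(2K)$. By Doob's maximal inequality, from any stopping time $\tau$ the expected further increase of $|\bar w|$ is at most
$$\sum_aw_\tau(a)\big(1-\log w_\tau(a)\big)\le1+\log K.$$
The jumps of $|\bar w|$ are at most $1$. So each further increase by $3+2\log K$ has conditional probability at most $1/2$, which gives the claimed probability.

The second event concerns the probes. Write $\Sigma_{1,R}=\Phi^\top\Phi$, where $\Phi$ is $K\times K$ with columns $\phi_a$. Let $W_i=\phi_a\phi_a^\top/\kappa^2$ if slot $i$ holds action $a$, and $W_i=0$ if it is empty. Since $0\preceq W_i\preceq I$, we have $\log\mathbb E[e^{-W_i}\mid\text{past}]\preceq-\frac12\mathbb E[W_i\mid\text{past}]$. By Lieb's concavity theorem,
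$$\operatorname{tr}\exp\sum_i\big(\tfrac12\mathbb E[W_i\mid\text{past}]-W_i\big)$$
is a supermartingale (Tropp, 2011). Apply Ville's inequality from the start of each stage. With probability $1-n^{-3}$, every run of consecutive slots that begins at the start of a stage satisfies
$$\Phi G\Phi^\top\preceq\beta(I+\Phi Z\Phi^\top),\qquad\beta=C\kappa^2\log(2nK).$$
Here $Z$ counts the probes in the run and $G$ is the sum of the probability vectors of its slots. Hence every later posterior covariance $\Sigma$ of component $R$ satisfies
$$\|G^{1/2}\Sigma G^{1/2}\|\le\beta.\tag{9}$$

Assume both events and fix $s\in\mathcal S_R$. Let $J$ refer to $\Sigma_{1,s}$ and $\Sigma_{1,R}$, and let $X$ be the concatenation of $X_1,\dots,X_n$. The testing rule adds at most $L^2(\Lambda+1)m$ actions, the cleaning rule at most $2n$, and there are at most $n+M|\bar w_n|$ probes. So $|X|+M|\bar w_n|\lesssim n$. By (7) and Lemma 2,
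$$J(X+M\bar w_n)\lesssim(n/m)^2\le\varepsilon^2M.\tag{10}$$

By (1), the cleaning rule adds $\lesssim M$ actions for each $s\in\mathcal S_R$. The total is $\lesssim LM$, which is below $n$ by our assumption on $\varepsilon$. So the rule is never switched off. Consequently, at the start of every stage $t\ge2$, the posterior covariances of $s$ and $R$ have divergence at most $\varepsilon^2|Z|$ for all $|Z|\le4M$. At the start of stage $1$, (7) and Lemma 2 give $J(Z)\lesssim|Z|/m+(|Z|/m)^2\lesssim\varepsilon^2|Z|$ for the same $Z$.

Let $\delta_j$ be as in Lemma 3 for the sequence $X$. When $S_*=s$, the sum inside $\mathcal E_{\rm cov}$ is at most $\sum_t\sum_{j\in X_t}\delta_j^\top\bar w_t\delta_j$. For an action $j$ in stage $t$, set $G_j=M\bar w_{t-1}$ if it is a probe and $G_j=M\bar w_t$ otherwise. By (9), (10), and Lemma 3,
$$\frac1M\sum_j\delta_j^\top G_j\delta_j\lesssim\varepsilon^2.$$

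It remains to bound $\sum_j\delta_j^\top\nu_t\delta_j$ over the probes of each stage with $\nu_t\ne0$. Let $\hat\nu=\nu_t/|\nu_t|$, and consider the slots numbered in $(h/2,h]$, where $h\le2M$ is a power of two. If $\ell_t\ge2$, each slot has probability vector at least $\hat\nu/2$. By (9), $G=h\hat\nu$ then satisfies $\|G^{1/2}\Sigma G^{1/2}\|\le8\beta$ before each of these slots when $h\ge2$. For $h=1$, the norm is at most $\kappa^2$.

Apply Lemma 3 from the start of the stage to the first $\min\{h,\ell_t\}$ slots, with $G_j=G$ on the slots under consideration and $G_j=0$ before them. The design in its bound has mass at most $2h$. By Lemma 2 with $\ell=h$, its divergence is $\lesssim\varepsilon^2h$. Hence these slots contribute $\lesssim\varepsilon^2|\nu_t|$. Summing over $h$ and $t$ gives $\lesssim\varepsilon^2|\bar w_n|\lesssim\varepsilon^2$.

If either event fails or $S_*\notin\mathcal S_R$, the sum inside $\mathcal E_{\rm cov}$ is still at most $4\kappa^2n$. Thus $\mathcal E_{\rm cov}\lesssim\varepsilon^2$.

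**Step 4.** By Steps 2 and 3, the right side of (4) is $\lesssim n\varepsilon=Ln^{4/5}$. Let $N$ be the number of actions other than $\tilde A_1,\dots,\tilde A_n$. The expected number of probes is $M\,\mathbb E|\bar w_n|$, so the counts in Step 3 give $\mathbb E\min\{N,n\}\lesssim Ln^{4/5}$.

The total mean reward of the first $n$ actions differs from $\sum_tf(\tilde A_t)$ by at most $2\min\{N,n\}\|f\|_\infty$. Truncating $\|f\|_\infty$ at $C\kappa\log(2nK)$ shows that this has expectation $\lesssim Ln^{4/5}$. This proves the first claim.

Finally, the set of vectors $(\Delta_s(\pi))_s$ is convex, because policies can be randomized. The first claim holds for every $P_0$ with the same bound. By the separating hyperplane theorem, some policy has all coordinates below that bound plus one. ∎

## B Lower Bound Proofs

Notation is local to this appendix. Let $\ell=\log n$ and $q=\ell^{C_0}$, where $C_0$ is a large constant and $n$ is sufficiently large given $C_0$. Here $\lesssim$ and $\tilde O$ hide powers of $\ell$ that do not depend on $C_0$. We discard events of probability $O(n^{-3})$. By Cauchy–Schwarz, they change each value below by $O(1)$.

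### B.1 Construction

Let $k$ be a power of two in $[n^{2/5},2n^{2/5})$, and set
$$m=\lceil n^{4/5}/q^7\rceil,\quad\epsilon=qm/n,\quad\gamma=q^3\sqrt{k/n},\quad T=2k\lfloor n/(200k)\rfloor,\quad D=\lceil n/\ell^3\rceil,$$
$$c=\ell^4,\quad\alpha=\ell^{-8},\quad\rho=4c/n,\quad\alpha'=\alpha/100,\quad\rho'=\rho/100,\quad h=\lceil\ell^{13}\rceil,\quad d=\lceil\ell^{14}\rceil.$$
Define $u$ by $\bar\psi:=\mathbb E(|\mathcal N(0,1)|-u)_+=\rho/\alpha$, so that $u\sim\sqrt{2\ell}$.

There are $T$ *masked projects*, split into $2k$ equal groups. There are also $10k\lceil n/k\rceil$ *labeled projects*, split evenly among labels $j(g)\in[k]$.

In component 1, the qualities $\theta_g$ of all projects and the entries of $\omega\in\mathbb R^{\lceil n/\ell\rceil}$ and $z,r,r'\in\mathbb R^k$ are independent standard normals. Component 2 is the same except that $r'=Hr$, where $H$ is an orthogonal matrix with entries $\pm k^{-1/2}$. For a masked project, let $\zeta_g=\gamma(r_j+z_j/q^2)$ if it is in group $j\le k$, and $\zeta_g=\gamma r'_j$ if it is in group $k+j$.

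Fix a $T\times\lceil n/\ell\rceil$ matrix $\Phi$ with three properties:

- $\|\Phi\|^2\le\ell$.
- Any $D$ rows have smallest singular value at least $1/2$.
- The projection $\Pi$ onto the span of its columns and the group indicators has all diagonal entries $o(1)$.

A matrix with independent $\mathcal N(0,1/\lceil n/\ell\rceil)$ entries has these properties with high probability. The first two follow from Gaussian singular value bounds and a union bound, since $D\log T=o(n/\ell)$. For the third, $\Pi$ is the projection onto the indicators plus a uniformly random projection of rank $\lceil n/\ell\rceil$ in their complement.

An action consists of at most one inspection and at most one portfolio of each type. A masked inspection cannot be combined with a masked portfolio. A portfolio is a set $I$ of at most $d$ projects with signs $\sigma_g$. The mean reward of an action is the sum over its parts:

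| Part | Mean reward |
|---|---|
| Inspect masked $g$ | $F_g=\sqrt u\,(\theta_g+\ell^2(\Phi\omega)_g)+\zeta_g-c$ |
| Inspect labeled $g$ | $\sqrt u\,\theta_g-c/50$ |
| Masked portfolio | $\alpha\sum_{g\in I}(\sigma_g\theta_g-u)-\tau$ |
| Labeled portfolio | $\alpha'\sum_{g\in I}(\sigma_g\theta_g+\epsilon z_{j(g)}-u)$ |

Let $\psi_g=(|\theta_g|-u)_+$ for masked projects and $\psi_g=(|\theta_g|+\epsilon z_{j(g)}-u)_+$ for labeled ones. Define
$$\lambda_t=\big((n-t)\rho'-c/50\big)_+=\rho'(n/2-t)_+,\qquad W=\sum_{t=1}^n\lambda_t,$$
$$y=\alpha\sum_{g\text{ masked}}\psi_g-\tau,\qquad U=\sum_{g\text{ masked}}F_g+(n-T)y-\sum_{t=1}^T\lambda_t.$$
Thus $\lambda_t$ is the value of round $t$ for a labeled inspection when labels are ignored. The variable $U$ is the net payoff of inspecting every masked project and then holding the best masked portfolio. Choose $\tau$ so that $\mathbb EU=-m$. This gives $\mathbb Ey\in[0.255,0.26]\rho T$ and $\tau=O(c)$. The instance has $\kappa\le\ell^7$ and $\log K\le\ell^{16}$.

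By Gaussian tail bounds and Bernstein's inequality, we may assume the following:

- $|F_g+c|\le c/10$ for all masked $g$, and all labeled inspections have negative mean reward.
- At most $d$ projects have $|\theta_g|>u-1/u$, and at most $n^{0.12}$ have $|\theta_g|>0.94u$.
- $|y-\mathbb Ey|\le1$, so $y\in[0.25,0.27]\rho T$.
- $|U|\le2n$ and $\|z\|_\infty\le\ell$.

Let $N$ be the number of masked inspections. We write $\mathbb P_s$ for probability under component $s$, and $\mathbb E_t$ for conditioning on the history before round $t$ within that component.

### B.2 Useful Lemmas

**Lemma 4.** *For every policy, $|\mathbb P_1(N\ge m)-\mathbb P_2(N\ge m)|\lesssim1/q$.*

*Proof.* Reveal $\theta$, $\omega$, and $z$. The event $\{N\ge m\}$ is then decided by $m$ adaptive queries, each returning $\gamma r_j$ or $\gamma r'_j$ plus unit noise. Let $Y$ be the answers. For the realized queries, let $A$ and $A+E$ be the covariances that $Y$ would have in components 1 and 2 if the queries were fixed. The likelihood ratio is the ratio of the corresponding Gaussian densities.

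The matrix $A\succeq I$ is block diagonal with respect to the two types of queries. The matrix $E$ is zero on these blocks and has entries $\pm\gamma^2/\sqrt k$ elsewhere. So $G=A^{-1/2}EA^{-1/2}$ has trace zero and norm at most $m\gamma^2/\sqrt k\le C/q$. Using $\log\det(I+G)\le0$ and $(I+G)^{-1}\preceq I-G+2G^2$,
$$2\log\frac{d\mathbb P_1}{d\mathbb P_2}\le-Y^\top A^{-1}EA^{-1}Y+2\|EA^{-1}Y\|^2.$$

Let $\hat r,\hat r'$ be the posterior means in component 1. The first term is $-2\hat r'^\top H\hat r$. It has mean zero, because $r$ and $r'$ stay independent under the posterior. Each entry of $EA^{-1}Y$ is $\gamma$ times an entry of $H\hat r$ or $H^\top\hat r'$. These are martingales with conditionally Gaussian increments of variance at most $\gamma^2/k$. Their largest square therefore has mean at most $Cm\gamma^2\log(k)/k$. Hence the KL divergence is $\lesssim m^2\gamma^4/k\lesssim q^{-2}$, and Pinsker's inequality gives the claim. ∎

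A project is *fresh* through the end of the first round in which one of the following holds:

- It has been included in $h$ portfolios.
- It is labeled and has been inspected.
- It is masked, it has been inspected, and at least $D$ masked inspections have been made.

Let $n_g\le h$ count its inclusions while fresh. Let $\delta_g=\alpha^2n_g+4\ell^{-4}\mathbb 1\{g\text{ is masked and inspected}\}$, so that $\delta_g=O(\ell^{-3})$.

**Lemma 5.** *With probability $1-O(n^{-3})$, the following hold for all $t\le n+1$ and all fresh $g$, with $\delta_g$ evaluated before round $t$. Including $g$ in a portfolio contributes a conditional mean of at most $-\alpha u/2$ if it is masked, and at most $-\alpha'u/2$ if it is labeled. Moreover,*
$$|\mathbb E_t\psi_g/\bar\psi-1|\le C\ell^2\delta_g\quad\text{for masked }g,$$
$$\mathbb E_t\psi_g/\bar\psi-1\le C\ell^2\big(\delta_g+\epsilon|\mathbb E_tz_{j(g)}|+\epsilon^2\big)\quad\text{for labeled }g.$$

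*Proof.* Let $\Theta$ be the vector of independent standard normals of the component, and let $a_i$ be the coefficient vector of the action in round $i$. The posterior precision is $I+\sum_{i<t}a_ia_i^\top$. For any vector $x$ with $x_j=1$, Cauchy–Schwarz gives
$$1-\operatorname{Var}_t(\Theta_j)\le\|x\|^2-1+\sum_{i<t}(a_i^\top x)^2.\tag{11}$$

Let $x$ raise $\theta_g$ by one. If $g$ is masked and inspected, let $x$ also shift $\omega$ so that no past inspection changes. Fewer than $D$ rows of $\Phi$ have been used, so a shift of norm at most $2/\ell^2$ suffices. Thus $1-\operatorname{Var}_t(\theta_g)\le\delta_g$.

The martingale $\mathbb E_t\theta_g$ has conditionally Gaussian increments and predictable variation $1-\operatorname{Var}_t(\theta_g)$. The exponential maximal inequality, with a union bound over $g$ and the values of $\delta_g$, gives $(\mathbb E_t\theta_g)^2\le C\ell\delta_g$. Similarly, $|\mathbb E_tz_j|\le C\sqrt\ell$. This proves the first claim. Since the posterior covariance is at most $I$, we also have $|\operatorname{Cov}_t(\theta_g,z_j)|\le\sqrt{\delta_g}$.

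Let $\chi(b,v)=\mathbb E(\mathcal N(b,v)-u)_+$. For $|b|\le1/u$ and $|v-1|\le1/u^2$, Gaussian tail estimates give $\partial_b\chi\le Cu\bar\psi$ and $\partial_b^2\chi=2\partial_v\chi\le Cu^2\bar\psi$. For labeled projects, $\psi_g\le\sum_\pm(\pm\theta_g+\epsilon z_{j(g)}-u)_+$. For masked projects, equality holds without the $z$ term. Expand the two conditional expectations around $(b,v)=(0,1)$. The terms linear in $\mathbb E_t\theta_g$ cancel, and the variances differ from $1$ by $O(\delta_g)$ for masked projects and $O(\delta_g+\epsilon^2)$ for labeled ones. This gives both bounds. ∎

### B.3 Proof of Theorem 2

**Step 1.** We bound the expected reward from labeled projects, for any policy and either component. Let $t_g$ be the last fresh round of $g$, or $n+1$ if it stays fresh. Call $g$ *poor* if $|\theta_g|+\epsilon z_{j(g)}\le0.99u$. Let $n'_g$ count its inclusions after $t_g$ if it is poor, and let $n'_g=0$ otherwise.

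Inclusions of $g$ while fresh contribute at most $-\alpha'u\,\mathbb En_g/2$ in expectation. Later inclusions contribute at most $(n-t_g)_+\alpha'\psi_g-\alpha'n'_g$. By Lemma 5 and Jensen's inequality,
$$\mathbb E[(n-t_g)_+\alpha'\psi_g]\le\mathbb E[(n-t_g)_+\rho']+Cc\ell^2\,\mathbb E\big[\alpha^2n_g+\epsilon|\mathbb E_{n+1}z_{j(g)}|+\epsilon^2\big].$$

If $t_g\le n$ and $g$ is not inspected in round $t_g$, then $n_g=h$ and $n\rho'\le\alpha'n_g$. If it is inspected, the inspection has conditional mean $\sqrt u\,\mathbb E_{t_g}\theta_g-c/50$, and $(n-t_g)\rho'-c/50\le\lambda_{t_g}$. Later inspections have negative mean reward.

Lenglart's inequality states that $\mathbb E\sup|M|\le3\,\mathbb E\langle M\rangle^{1/2}$ for a square-integrable martingale started at zero. It gives $\mathbb E|\mathbb E_{t_g}\theta_g|\le3\alpha\,\mathbb En_g$. All positive multiples of $\mathbb En_g$ above are therefore $o(\alpha'u)\,\mathbb En_g$.

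Let $N'=\sum_g(n_g+n'_g)$ over labeled projects, and $v=\frac1k\sum_j\mathbb E[1-\operatorname{Var}_{n+1}(z_j)]$. Let $\mathcal T$ be the set of rounds with a masked inspection. The expected labeled reward is at most
$$W-\mathbb E\sum_{t\in\mathcal T}\lambda_t-\alpha'\mathbb EN'+\tilde O(n\epsilon\sqrt v+n\epsilon^2).$$

To bound $v$, apply (11) to $z_j$. In component 1, also shift $r_j$ by $-q^{-2}$, which leaves all masked inspections unchanged. In component 2, shift only $z_j$. In expectation, at most $n^{0.03}$ labels contain a project that is not poor. All inclusions with other labels are counted in $N'$. Hence
$$v\le\epsilon^2d\,\mathbb EN'/k+n^{-0.37}+v_s,\qquad v_1=q^{-4},\quad v_2=\mathbb P_2(N\ge m)+m\gamma^2/k.$$
Maximizing over $\mathbb EN'$ contributes $\tilde O(n^2\epsilon^4/k)\lesssim m/q$. Also, $n\epsilon=qm$ and $m\gamma^2/k\le k^{-1/2}$. So the expected labeled reward in component $s$ is at most
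$$W-\mathbb E\sum_{t\in\mathcal T}\lambda_t+\tilde O\Big(m/q+\mathbb 1\{s=2\}\,qm\sqrt{\mathbb P_2(N\ge m)}\Big).\tag{12}$$

**Step 2.** Let $Z$ be the total mean reward from masked parts, minus $\sum_{t\in\mathcal T}\lambda_t$. We show that
$$\mathbb EZ\le-m\,\mathbb P(N\ge m)+O(n^{3/4}).\tag{13}$$

Let $b_t$ be the number of masked projects not inspected by the end of round $t$. Let $N''=\sum_gn_g$ over masked projects. At most $N''/h$ of them have $n_g=h$. A masked portfolio in round $t$ has mean reward at most
$$y-\alpha\sum_{g\text{ masked, fresh}}\psi_g+\alpha\sum_{g\in I\text{ fresh}}(\sigma_g\theta_g-u).$$
Replace both sums by their conditional expectations and use Lemma 5. The first sum has at least $b_t-N''/h$ terms, and $n\rho/h=o(\alpha)$. Therefore $\mathbb EZ\le\mathbb E[Z'-\alpha N''/2]+O(1)$, where $Z'$ is defined like $Z$, except that a masked portfolio in round $t$ pays $y-0.9\rho b_t$.

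Suppose first that $b_n<0.3T$. Call a round *spare* if it is not the first inspection of a masked project. There are $n-T+b_n$ spare rounds. A spare round $t$ pays at most $(y-0.9\rho b_t)_+$. It also delays at most $b_t$ first inspections by one round, and $\lambda_t$ is $\rho'$-Lipschitz. Since $F_g-y-\lambda_1\ge-2c$,
$$U-Z'\ge-2cb_n+\sum_{t\text{ spare}}\big(\min\{y,0.9\rho b_t\}-\rho'b_t\big)\ge-2cb_n+0.8\rho b_n(n-T)\ge0.$$

Suppose next that $b_n\ge0.3T$. Then no portfolio pays a positive amount, so $Z'\le-0.9cN$. If $N\ge D$, this is below $-2n\le U$. Thus, in both cases,
$$Z'\le U=(U-\mathbb EU)-m\qquad\text{on }\{N\ge D\}.$$

On $\{N<D\}$, we have $b_n\ge0.3T$, and every masked project with $n_g<h$ is still fresh after round $n$. Let $\Xi=|\mathbb E_{n+1}\sum_g(F_g+c)|$. By Lemma 5,
$$\mathbb E_{n+1}U-\mathbb EU\ge-\Xi-n\rho\Big(\frac{N''}h+C\ell^2(\alpha^2N''+4\ell^{-4}N)\Big)\ge-\Xi-\frac{\alpha N''}2-\frac{cN}2.$$
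Therefore
$$Z'-\alpha N''/2\le(\mathbb E_{n+1}U-\mathbb EU)+\Xi-0.4cN\qquad\text{on }\{N<D\}.$$
The event $\{N<D\}$ is determined by the history, so the centered terms in the two bounds sum to zero in expectation. Since $\mathbb E\Xi\lesssim q^3\sqrt n$, (13) follows.

**Step 3.** We bound the oracle values from below. Both oracle policies estimate each inspected $\theta_g$ to within $o(u)$. When an estimate exceeds $0.95u$ in absolute value, they pause and play that project's singleton portfolio, with the estimated sign, for $\lceil n^{0.6}\rceil$ rounds. They hold the project afterward if its measured contribution is positive.

At most $n^{0.12}$ projects are measured, each to accuracy $\tilde O(n^{-0.3})$, and at most $d$ are held. Relative to learning $\psi_g$ and its sign for free, this loses $O(n^{3/4})$. The mean reward of the held portfolios is known to within $o(1)$, so a labeled inspection does estimate $\theta_g$ to within $o(u)$.

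In component 1, inspect a new labeled project in every round $t\le n/2$. By Jensen's inequality, $\alpha'\mathbb E\psi_g\ge\rho'$. Hence
$$V_1^*\ge W-O(n^{3/4}).$$

In component 2, first inspect each masked project once, and let $Y$ be the vector of observations plus $c$. Each entry of $(I-\Pi)Y/\sqrt u-\theta$ is a centered Gaussian with variance $o(1)$. This gives the required estimates of $\theta_g$.

Let $\bar Y,\bar Y'\in\mathbb R^k$ be the averages of $Y$ over the first and last $k$ groups. They equal $\gamma(r+z/q^2)$ and $\gamma Hr$, up to Gaussian errors whose covariance has norm $\lesssim k/n$. So $\hat z=q^2(\bar Y-H^\top\bar Y')/\gamma$ satisfies $\|\hat z-z\|_\infty\lesssim1/q$. With high probability, at least a tenth of the labels have $\hat z_j\ge1$, and each of these has $z_j\ge0.9$.

In rounds $T<t\le n/2$, inspect new projects with these labels. Each yields at least $\rho'(1+\epsilon)$ per later round in expectation, because $\mathbb P(|\theta_g|>u)\ge u\bar\psi$. Hold the masked portfolio after round $T$. Since $n\rho'\to\infty$,
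$$V_2^*\ge\mathbb EU+W+n\epsilon-O(n^{3/4})\ge W+qm/2.$$

**Step 4.** By (12) and (13), every policy satisfies
$$V_1(\pi)\le W-m\,\mathbb P_1(N\ge m)+\tilde O(m/q),$$
$$V_2(\pi)\le W+\tilde O\big(m/q+qm\sqrt{\mathbb P_2(N\ge m)}\big).$$
Suppose that $\Delta_1(\pi)\le m/q$. By Step 3, $\mathbb P_1(N\ge m)\lesssim1/q$. By Lemma 4, $\mathbb P_2(N\ge m)\lesssim1/q$ as well. So $V_2(\pi)\le W+\tilde O(m\sqrt q)$, and $\Delta_2(\pi)\ge qm/4$ when $C_0$ is large enough. In either case,
$$\max_s\Delta_s(\pi)\ge m/q\ge n^{4/5}/\log^{8C_0}n.\qquad∎$$
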